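# Finite Optimality Tests of Second and Higher Order for Variable Programming with a Continuous Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We obtain no-gap optimality conditions of every order $r\ge 2$ for variable programming with $C^r$ pieces and merely continuous selectors, when the objective is continuous near the point tested. This class contains all piecewise $C^r$ functions. Growth of order $r$ is decided along finitely many polynomial arcs, which depend only on the objective value and the Taylor polynomials of the pieces at that point. For $r=2$ the arcs are parabolas, and the test becomes a multiplier rule. In $R^n$, arcs of multiplicity at most $(2r-3)^{n-1}$ always suffice, and multiplicity $(r-1)^{n-1}$ can be necessary. For discontinuous objectives whose jumps vanish to order $r$, we give a sharp bound on the error of testing along arcs.

*Mathematics subject classification:* 90C30, 90C46, 49J52, 14P10.

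*Key words:* Variable programming, Piecewise smooth function, No-gap optimality condition, Higher-order condition, Curve selection.

## 1. Introduction

Let $K=\{1,\dots,k\}$, and let $f_i,q_i$, $i\in K$, be real functions on $R^n$, $n\ge2$. The unconstrained variable programming problem (VPI) reads

$$\min_{x\in R^n}\varphi(x),\qquad \varphi(x)=\max_{i\in I(x)}f_i(x),\tag{1.1}$$

where

$$I(x)=\{i\in K\mid q_i(x)\ge q_l(x)\ \text{for all } l\in K\}.\tag{1.2}$$

The constrained problem (VPII) has the additional requirement

$$c_j(x)\le0,\qquad j=1,\dots,m.\tag{1.3}$$

We call the $f_i$ the *pieces* and the $q_i$ the *selectors*.

The first-order theory of these problems is due to Jiao et al. [7] and to Wang and Xu [18]. Wang and Wang [19] characterized the continuity of $\varphi$ and proposed second-order conditions in which the selectors are only continuous. Their sufficient conditions examine $\varphi$ along rays, and Example 2.1 shows that rays are not enough. We therefore ask which curves must be examined. The difficulty is that the regions on which the pieces are selected can have infinitely many components, even when $\varphi$ is continuous. The curve selection lemma does not apply to such regions.

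At order two, parabolas are known to suffice for minimax and related composite problems [2,15], and under various structural or regularity hypotheses [4,9,10,11]. Closest to our second-order statements are the no-gap conditions of Liu, Xu and Zhang [9], which rest on second-order gph-regularity. Chaney [5] studied piecewise smooth functions by means of derivatives defined through sequences. At order $r$, Studniarski [17] characterized growth by the lower derivative (1.5) below, which ranges over all sequences. Higher-order tests along curves for smooth functions appear in [6], and quantitative curve selection for semialgebraic sets appears in [1].

In this paper we prove the following.

- If $\varphi$ is continuous near the point tested, its lower derivative of order $r$ is computed by polynomial arcs of multiplicity at most $(2r-3)^{n-1}$ (Theorem 2.2).
- One family of at most $2(4kr+1)^{n-1}$ such arcs decides growth of order $r$ for all continuous objectives with the same Taylor data (Theorem 2.3).
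- Both bounds are sharp up to factors depending only on $n$, the second for $k\ge4n$. From order three on, even testing on all $C^2$ hypersurfaces is insufficient (Theorem 2.5).

Theorem 2.1 allows small jumps, and Section 3 treats constraints. The finite family is obtained by an existence argument, and we do not determine the least sufficient multiplicity for all $n$ and $r$.

Throughout, $x^*\in R^n$ and an integer $r\ge2$ are fixed. Near $x^*$, the $f_i$ and $c_j$ are of class $C^r$ and the $q_i$ are continuous. A *continuous selection* of the $f_i$ is a continuous function $\varphi$ with $\varphi(x)\in\{f_1(x),\dots,f_k(x)\}$ for every $x$. Each continuous selection has the form (1.1), with

$$q_i=-|f_i-\varphi|.\tag{1.4}$$

Continuous selections are locally Lipschitz and have one-sided directional derivatives $d\varphi(x^*,h)$; see [16].

Put

$$\Delta(x)=\frac{\varphi(x)-\varphi(x^*)}{\|x-x^*\|^r},\qquad \kappa(\varphi)=\liminf_{x\to x^*,\,x\ne x^*}\Delta(x).$$

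The point $x^*$ is a *strict local minimizer of order $r$* if $\kappa(\varphi)>0$. For $\|h\|=1$, let

$$d^r\varphi(x^*,h)=\liminf_{s\downarrow0,\ h'\to h}\frac{\varphi(x^*+sh')-\varphi(x^*)}{s^r}.\tag{1.5}$$

Compactness of the unit sphere gives

$$\kappa(\varphi)=\min_{\|h\|=1}d^r\varphi(x^*,h).\tag{1.6}$$

An *arc* with unit *direction* $h$ and *multiplicity* $p\ge1$ is a polynomial map

$$\gamma(t)=x^*+t^ph+t^{p+1}v_{p+1}+\dots+t^{rp}v_{rp},\qquad t\ge0.$$

We write $d^r\varphi[\gamma]=\limsup_{t\downarrow0}\Delta(\gamma(t))$. Clearly $d^r\varphi[\gamma]\ge d^r\varphi(x^*,h)$. The arc is *admissible* if $p\le p(n,r)$, where, with $0^0=1$,

$$p(n,r)=\max_{0\le j\le n-1}\binom{n-1}{j}(r-1)^j(r-2)^{n-1-j}\le(2r-3)^{n-1}.\tag{1.7}$$

Since $p(n,2)=1$, the admissible arcs for $r=2$ are the parabolas $x^*+th+t^2v$.

**Lemma 1.1.** *For every arc $\gamma$, the limits*

$$\ell_i(\gamma)=\lim_{t\downarrow0}\frac{f_i(\gamma(t))-\varphi(x^*)}{\|\gamma(t)-x^*\|^r},\qquad i\in K,$$

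*exist in $[-\infty,+\infty]$. They depend only on $\gamma$ and the Taylor polynomials of degree $r$ of $f_i-\varphi(x^*)$ at $x^*$. If $\varphi$ is continuous near $x^*$, then $\Delta(\gamma(t))$ converges to one of them.*

*Proof.* The numerator is a polynomial in $t$ plus $o(t^{rp})$, and the denominator is $t^{rp}(1+o(1))$. This proves the first two assertions. If $\varphi$ is continuous, the cluster values of $\Delta(\gamma(t))$ form an interval. This interval lies in the finite set $\{\ell_i(\gamma)\}$, so it is a single point. □

The next lemma is the standard count of generic Lagrange points; compare [13]. For complex polynomials $g_0,\dots,g_j$ of degree at most $D$ in $N$ variables, let

$$Z(g_0,\dots,g_j)=\{u\in\mathbb C^N\mid g_1(u)=\dots=g_j(u)=0,\ \ \nabla g_0(u),\dots,\nabla g_j(u)\text{ are linearly dependent}\}.$$

**Lemma 1.2.** *Let $D\ge1$. There is a nonzero polynomial in the coefficients of $g_0,\dots,g_j$ such that, wherever it does not vanish, $Z(g_0,\dots,g_j)$ is empty if $j>N$ and has at most $\binom NjD^j(D-1)^{N-j}$ points if $j\le N$.*

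*Proof.* Consider the system

$$g_1(u)=\dots=g_j(u)=0,\qquad \sum_{i=0}^j\lambda_i\nabla g_i(u)=0,\qquad (u,\lambda)\in\mathbb C^N\times\mathbb P^j.$$

For fixed $(u,\lambda)$ these are $j+N$ independent linear conditions on the coefficients, because values and gradients at $u$ can be prescribed freely. The incidence variety thus has the same dimension as the coefficient space. Hence the system has finitely many solutions for generic coefficients. If $j>N$, the same dimension count applied to the first $j$ equations shows that generically there are none.

If $j\le N$, the bihomogeneous Bézout inequality [12] bounds the number of isolated solutions by the coefficient of $y^Nz^j$ in $(Dy)^j((D-1)y+z)^N$. This is the stated number. □

We also use these standard facts; see [3].

- A semialgebraic set has finitely many connected components, and each is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic choice function.
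- A semialgebraic function of $s>0$ has a limit in $[-\infty,+\infty]$ as $s\downarrow0$. If it is bounded, then by Puiseux's theorem it is a convergent power series in $s^{1/p}$ for some integer $p\ge1$ and all small $s$.

## 2. Arc Conditions for Unconstrained Variable Programming

We measure the jumps of $\varphi$ by

$$\omega(x)=\limsup_{y\to x}|\varphi(y)-\varphi(x)|,\qquad J=\limsup_{x\to x^*,\,x\ne x^*}\frac{\omega(x)}{\|x-x^*\|^r}.\tag{2.1}$$

Thus $J=0$ if $\varphi$ is continuous near $x^*$.

**Theorem 2.1.** *Suppose that $J<\infty$. For every unit vector $h$ and every real number $a\ge d^r\varphi(x^*,h)$, there is an admissible arc $\gamma$ with direction $h$ such that*

$$d^r\varphi[\gamma]\le a+(k-1)J.\tag{2.2}$$

*Proof.* We may assume that $x^*=0$, $\varphi(0)=0$ and $h=(1,0,\dots,0)$. Let $N=n-1$ and $D=r-1$. Write $x=s(1,u)$ with $s>0$ and $u\in R^N$, and put

$$F(s,u)=s^{-r}\varphi(x),\qquad F_i(s,u)=s^{-r}f_i(x).$$

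*Step 1. A gap between the pieces.* Choose $(s_\nu,u_\nu)\to(0,0)$ with $F(s_\nu,u_\nu)\to d^r\varphi(0,h)$. After passing to a subsequence, each $F_i(s_\nu,u_\nu)$ has a limit $\ell_i\in[-\infty,+\infty]$. At least one $\ell_i$ is at most $a$.

Start with $b=a$. As long as some $\ell_i$ lies in $(b,b+J]$, replace $b$ by that number. There are at most $k-1$ replacements, so

$$a\le b\le a+(k-1)J.$$

Let $B=\{i\mid\ell_i\le b\}$. Choose $\epsilon>0$ such that

$$\ell_i>c:=b+J+4\epsilon\qquad\text{for all } i\notin B.$$

*Step 2. Generic models of degree $r-1$.* Let $T_{ij}$ be the homogeneous part of degree $j$ in the Taylor expansion of $f_i$. Define

$$P_i^0(s,u)=\sum_{j=0}^{r-1}s^{j-r}T_{ij}(1,u)+T_{ir}(1,0).$$

Then $F_i-P_i^0\to0$ as $(s,u)\to(0,0)$. Because the last term is frozen at $u=0$, the polynomial $P_i^0$ has degree at most $D$ in $u$. Let $U_1^0,\dots,U_{2N}^0$ be the functions $b\pm u_j$, $j=1,\dots,N$.

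We perturb these polynomials to

$$P_i=P_i^0+sV_i(u),\qquad U_l=U_l^0+sW_l(u),$$

where $V_i,W_l$ are real polynomials of degree at most $D$. Call the $P_i$ with $i\in B$, together with all the $U_l$, the *objective terms*. Consider the finitely many tuples $(g_0,\dots,g_j)$ consisting of:

- one objective term $g_0$;
- the differences between some of the other objective terms and $g_0$;
- the polynomials $P_i-c$ for some of the indices $i\notin B$.

The coefficients of each tuple are a surjective affine function of the coefficients of the whole family $(P_i,U_l)$. Pull back the polynomials of Lemma 1.2 by these functions and multiply them. This gives one nonzero polynomial $\Theta$ in the coefficients of the family.

Choose $V_i,W_l$ so that $\Theta\ne0$ at $s=1$. As a function of $s$, $\Theta$ is then a nonzero Laurent polynomial. Hence, for every tuple and all small $s>0$,

$$\#Z(g_0(s,\cdot),\dots,g_j(s,\cdot))\le p(n,r).\tag{2.3}$$

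We still have $F_i-P_i\to0$ as $(s,u)\to(0,0)$.

*Step 3. A semialgebraic set on which $F$ is small.* Choose $\delta>0$ so that, for $0<s\le\delta$ and $\|u\|_\infty\le\delta$,

$$|F_i-P_i|\le\epsilon\quad(i\in K),\qquad \limsup_{(s',u')\to(s,u)}|F(s',u')-F(s,u)|<J+\epsilon.\tag{2.4}$$

The second requirement can be met because its left side equals $\omega(x)/s^r$. Let $E$ be the set of points of this box at which

$$P_i\le b+\epsilon\quad(i\in B),\qquad P_i\ge c\quad(i\notin B).$$

The set $E$ is semialgebraic, and on it

$$F_i\le b+2\epsilon\quad(i\in B),\qquad F_i\ge b+J+3\epsilon\quad(i\notin B).\tag{2.5}$$

By (2.4), $F$ cannot jump across this gap. Therefore

$$E^-=\{(s,u)\in E\mid F(s,u)\le b+2\epsilon\}$$

is both open and closed in $E$. It is thus a union of connected components of $E$, and so it is semialgebraic whatever the selectors are. It contains $(s_\nu,u_\nu)$ for large $\nu$. At each of its points, $F=F_i$ for some $i\in B$.

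*Step 4. A curve of minimizers.* The slices $E_s^-=\{u\mid(s,u)\in E^-\}$ are compact. They are nonempty for $s=s_\nu$ with $\nu$ large, and hence, by semialgebraicity, for all small $s>0$.

Let $G$ be the maximum of the objective terms. Then

$$G(s,u)\ge b+\|u\|_\infty-O(s)\quad\text{on }E,\qquad G(s_\nu,u_\nu)\to b.$$

Choose semialgebraically a minimizer $u(s)$ of $G(s,\cdot)$ on $E_s^-$. The function $G(s,u(s))$ has a limit as $s\downarrow0$, and the last display shows that this limit is $b$. Consequently

$$u(s)\to0,\qquad \limsup_{s\downarrow0}P_i(s,u(s))\le b\quad(i\in B).\tag{2.6}$$

For small $s$, the constraints $\|u\|_\infty\le\delta$ and $P_i\le b+\epsilon$ are therefore inactive at $u(s)$. By semialgebraicity, the set of objective terms attaining $G$ and the set of active constraints $P_i\ge c$ do not depend on $s$ when $s$ is small. They determine one of the tuples $(g_0,\dots,g_j)$ of Step 2.

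Since $E_s^-$ is open in the corresponding slice of $E$, the point $u(s)$ minimizes $g_0(s,\cdot)$ locally subject to $g_1=\dots=g_j=0$. The Lagrange multiplier rule in Fritz John form gives

$$u(s)\in Z_s:=Z(g_0(s,\cdot),\dots,g_j(s,\cdot)).$$

Write $u(t^p)=v(t)$, where $v$ is a convergent real power series and $p$ is as small as possible. The set $Z_s$ is defined by polynomial equations in $u$ whose coefficients are Laurent polynomials in $s$. By the identity theorem, $v(t)\in Z_{t^p}$ also for small complex $t\ne0$. Hence

$$v(\zeta t)\in Z_{t^p}\qquad\text{whenever }\zeta^p=1.$$

By the minimality of $p$, these $p$ power series are distinct. They therefore take distinct values at all small $t>0$. Now (2.3) yields $p\le p(n,r)$.

*Step 5. Truncation.* Let $\gamma$ be the Taylor polynomial of degree $rp$ of $\tilde\gamma(t)=t^p(1,v(t))$. It is an admissible arc with direction $h$.

The segment joining $\tilde\gamma(t)$ to $\gamma(t)$ has constant first coordinate $s=t^p$ and length $o(s^r)$. Since the $f_i$ are locally Lipschitz, each $F_i$ varies by $o(1)$ on it. By (2.6) and the definition of $E$, on the whole segment

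$$F_i\le b+o(1)\quad(i\in B),\qquad F_i\ge c-o(1)\quad(i\notin B).$$

Thus (2.4) and (2.5) hold on the segment for small $t$. The segment is connected, and $F\le b+2\epsilon$ at its endpoint $\tilde\gamma(t)$. The same inequality therefore holds at $\gamma(t)$, so $F=F_i$ there for some $i\in B$. Since $\|\gamma(t)\|/s\to1$, we obtain $d^r\varphi[\gamma]\le b$. □

**Theorem 2.2.** *Let $\varphi$ be continuous near $x^*$. For every unit vector $h$,*

$$d^r\varphi(x^*,h)=\inf\{d^r\varphi[\gamma]\mid\gamma\text{ is admissible with direction }h\},\tag{2.7}$$

*and the infimum is attained unless it is $-\infty$. If $x^*$ is a local minimizer of (VPI), then $d^r\varphi[\gamma]\ge0$ for all admissible arcs. It is a strict local minimizer of order $r$ if and only if $d^r\varphi[\gamma]>0$ for all admissible arcs.*

*Proof.* Here $J=0$. If the left side of (2.7) is finite, apply Theorem 2.1 with $a$ equal to it. If it is $-\infty$, let $a\to-\infty$. If it is $+\infty$, the ray attains it.

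The necessity assertions are immediate. Conversely, if $\kappa(\varphi)\le0$, then (1.6) and Theorem 2.1 with $a=0$ give an admissible arc with $d^r\varphi[\gamma]\le0$. □

We next replace the set of all admissible arcs by a finite set that serves for all selectors at once.

**Theorem 2.3.** *Let $T_1,\dots,T_k$ be polynomials of degree at most $r$. There are admissible arcs $\gamma_1,\dots,\gamma_M$, with*

$$M\le2(4kr+1)^{n-1},\tag{2.8}$$

*having the following property. Suppose that $\varphi$ is continuous near $x^*$ and that $T_i$ is the Taylor polynomial of degree $r$ of $f_i-\varphi(x^*)$ at $x^*$, $i\in K$. Then*

$$\operatorname{sgn}\kappa(\varphi)=\operatorname{sgn}\min_{1\le j\le M}d^r\varphi[\gamma_j].\tag{2.9}$$

*In particular, $x^*$ is a strict local minimizer of order $r$ if and only if $d^r\varphi[\gamma_j]>0$ for $j=1,\dots,M$.*

*Proof.* Assume $x^*=0$ and $\varphi(0)=0$. Call two admissible arcs equivalent if, for every problem covered by the theorem, they give the same sign of $d^r\varphi[\cdot]$. By (1.6) and Theorem 2.2, representatives of the equivalence classes satisfy (2.9). It remains to bound the number of classes.

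Take finitely many pairwise inequivalent arcs. For each pair, choose a problem that distinguishes them. Choose $\epsilon>0$ such that $|\ell_i(\gamma)|>3\epsilon$ whenever $\gamma$ is one of these arcs and $\ell_i(\gamma)\ne0$. Then choose $\delta>0$ such that, in each chosen problem, $\varphi$ is continuous on $\|x\|<\delta$ and

$$|f_i(x)-T_i(x)|<\epsilon\|x\|^r,\qquad 0<\|x\|<\delta.$$

Let $\Omega$ be the set of points with $0<\|x\|<\delta$ at which, for every $i$,

$$|T_i(x)|<\epsilon\|x\|^r\quad\text{or}\quad|T_i(x)|>3\epsilon\|x\|^r.$$

There is $t_0>0$ such that each arc lies in $\Omega$ for $0<t\le t_0$.

In each chosen problem, $\Delta$ is continuous on $\Omega$ and never equals $\pm2\epsilon$ there. So on each component of $\Omega$, one of the inequalities

$$\Delta>2\epsilon,\qquad|\Delta|<2\epsilon,\qquad\Delta<-2\epsilon\tag{2.10}$$

holds throughout. By Lemma 1.1, an arc starting in that component has $d^r\varphi[\gamma]$ positive, zero or negative, respectively. Hence our arcs start in different components of $\Omega$.

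Choose a vector $e$ that is orthogonal to none of their directions. For small $\rho>0$, each set $\gamma((0,t_0])$ meets one of the two hyperplanes $e^Tx=\pm\rho$. In each hyperplane, $\Omega$ is a union of bounded components of $\{\Pi\ne0\}$, where

$$\Pi(x)=(\delta^2-\|x\|^2)\prod_{i\in K}\big(T_i(x)^2-\epsilon^2\|x\|^{2r}\big)\big(T_i(x)^2-9\epsilon^2\|x\|^{2r}\big).$$

We count these components by the classical critical point argument. The polynomial $\Pi$ vanishes on the boundary of each of them and is nonzero inside. After a sufficiently small linear function is added, its restriction to the hyperplane still has a local extremum in each. By Sard's theorem we can choose this linear function so that all real critical points are nondegenerate.

Since $\deg\Pi\le4kr+2$, Bézout's inequality allows at most $(4kr+1)^{n-1}$ such points in each hyperplane. This proves (2.8). □

**Corollary 2.1.** *Fix the pieces, the value $\varphi(x^*)$ and a ball centered at $x^*$. Consider all selectors for which $\varphi$ has this value at $x^*$ and is continuous on this ball.*

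*(i) There are $\epsilon>0$ and points $x_1,\dots,x_M$, with $M$ as in (2.8) and all independent of the selectors, such that $x^*$ is a strict local minimizer of order $r$ if and only if $\Delta(x_j)>2\epsilon$ for all $j$.*

*(ii) There is a finite set of admissible arcs, independent of the selectors, such that two of these objectives which differ by $o(\|x-x^*\|^r)$ along each arc differ by $o(\|x-x^*\|^r)$ as $x\to x^*$.*

*Proof.* For (i), choose $\epsilon$, $\delta$ and $t_0$ as in the last proof for the arcs $\gamma_1,\dots,\gamma_M$. These choices depend only on the fixed data. Put $x_j=\gamma_j(t_0)$ and use (2.10).

For (ii), let $\varphi$ and $\tilde\varphi$ be the two objectives. Apply Theorem 2.3 to $-|\varphi-\tilde\varphi|$, which is a continuous selection of the functions $f_i-f_l$. □

For $r=2$ the conditions can be written with multipliers. Let $\varphi$ be continuous near $x^*$, and put

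$$R(x^*)=\{i\in I(x^*)\mid f_i(x^*)=\varphi(x^*)\}.$$

For $x$ near $x^*$ we have $I(x)\subseteq I(x^*)$. Continuity then gives $\varphi(x)=f_i(x)$ for some $i\in R(x^*)$. Call $x^*$ *stationary* if $d\varphi(x^*,h)\ge0$ for all $h$. Call a unit vector $h$ *critical* if $d\varphi(x^*,h)=0$. For critical $h$, define

$$A(h)=\{i\in R(x^*)\mid\nabla f_i(x^*)^Th=0\},\qquad L_i(w)=\nabla f_i(x^*)^Tw+h^T\nabla^2f_i(x^*)h,$$

$$\varphi''(h,w)=\lim_{t\downarrow0}\frac{\varphi(x^*+th+\frac12t^2w)-\varphi(x^*)}{t^2/2}.\tag{2.11}$$

The limit exists by Lemma 1.1. Let $\mathcal S(h)$ be the finite family of the sets

$$S(w)=\{i\in A(h)\mid L_i(w)\le\varphi''(h,w)\},\qquad w\in R^n.$$

For $S\subseteq K$, let

$$\Lambda(S)=\Big\{(\mu_i)_{i\in S}\ \Big|\ \mu_i\ge0,\ \sum_{i\in S}\mu_i=1,\ \sum_{i\in S}\mu_i\nabla f_i(x^*)=0\Big\}.$$

**Theorem 2.4.** *Let $r=2$, and let $\varphi$ be continuous near $x^*$. For every critical $h$,*

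$$2\,d^2\varphi(x^*,h)=\inf_w\varphi''(h,w)=\min_{S\in\mathcal S(h)}\ \max_{\mu\in\Lambda(S)}\ h^T\Big(\sum_{i\in S}\mu_i\nabla^2f_i(x^*)\Big)h,\tag{2.12}$$

*where $\max\emptyset=-\infty$. A local minimizer is stationary and makes (2.12) nonnegative for all critical $h$. The point $x^*$ is a strict local minimizer of order two if and only if it is stationary and (2.12) is positive for all critical $h$.*

*Proof.* The first equality is (2.7).

Since $\varphi$ is locally Lipschitz and $h$ is critical, the numerator in (2.11) is $o(t)$. So only pieces in $A(h)$ are selected along the parabola for small $t$. Thus $\Phi=\varphi''(h,\cdot)$ is a Lipschitz selection of the affine functions $L_i$, $i\in A(h)$.

We use the argument of [14]. For any $w,w'$ there is $i\in A(h)$ with

$$L_i(w)\le\Phi(w),\qquad L_i(w')\ge\Phi(w').\tag{2.13}$$

To see this, parametrize the segment from $w$ to $w'$ by $[0,1]$. Subtract one affine function from $\Phi$ and all the $L_i$, so that $\Phi$ vanishes at both ends. If the right slope of $\Phi$ at $0$ is nonnegative, take the affine piece used there. Otherwise take the piece used just before the first positive zero of $\Phi$. In both cases the piece is nondecreasing and vanishes somewhere in $[0,1]$, which gives (2.13).

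By (2.13), $\Phi(w')\le\max_{i\in S(w)}L_i(w')$, with equality for $w=w'$. Hence

$$\varphi''(h,w)=\min_{S\in\mathcal S(h)}\max_{i\in S}L_i(w).\tag{2.14}$$

Taking the infimum over $w$ and applying linear programming duality for each $S$ gives (2.12).

If $d\varphi(x^*,h)>0$, then $d^2\varphi(x^*,h)=+\infty$ by Lipschitz continuity. The remaining assertions now follow from (1.6). □

**Remark 2.1.** For an ordinary minimax problem, $\mathcal S(h)=\{A(h)\}$, and Theorem 2.4 is the classical no-gap condition. The first equality in (2.12) is the identity known as parabolic regularity [11]. Here it requires no convexity, no constraint qualification and no description of the regions on which the pieces are selected.

The next theorem shows that the bounds (1.7) and (2.8) have the right size.

**Theorem 2.5.** *Let $x^*=0$.*

*(i) For $r\ge3$ there is a maximum $\varphi$ of $2n-1$ polynomials, with $\varphi(0)=0$, for which $0$ is not a local minimizer. Nevertheless $\varphi(x)\ge\frac12\|x\|^r$ near $0$ on every analytic arc from $0$ of multiplicity less than $(r-1)^{n-1}$, and on every $C^2$ hypersurface through $0$.*

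*(ii) Let $r\ge2$, $\sigma\ge1$ and $k=2n+2\sigma(n-1)$. There are $T_1,\dots,T_k$ for which every family of arcs satisfying (2.9) has at least $(\sigma(r-1))^{n-1}$ members.*

*Proof.* Put $D=r-1$.

(i) We use a triangular system of the kind familiar from the theory of Łojasiewicz exponents; see [8]. Let

$$g_2=x_2^D-x_1^{D+1},\qquad g_j=x_j^D-x_1^{D-1}x_{j-1}\quad(3\le j\le n),$$

$$\varphi=4\max\{-x_1,|g_2|,\dots,|g_n|\}-x_1^r.$$

Let $e_j=D^{1-j}$ for $j\ge2$. On the curve $x_1=s>0$, $x_j=s^{1+e_j}$, all the $g_j$ vanish and $\varphi=-s^r$. So $0$ is not a local minimizer.

Now let $x\to0$ in the set $V=\{x\ne0\mid\varphi(x)\le\frac12\|x\|^r\}$. On $V$,

$$\max\{-x_1,|g_2|,\dots,|g_n|\}\le\tfrac38\|x\|^r.$$

This gives successively $x_j=o(\|x\|)$ for $j=2,\dots,n$, and then $x_1/\|x\|\to1$. Put $s=x_1$ and $u_j=x_j/s$. For small $x\in V$,

$$|u_2^D-s|\le s/2,\qquad|u_j^D-u_{j-1}|\le s/2\quad(j\ge3).$$

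Since $D\ge2$, induction gives

$$|x_j|\asymp s^{1+e_j},\qquad j=2,\dots,n,\tag{2.15}$$

where $\asymp$ means that the ratio lies between positive constants.

Suppose that an analytic arc with $\|\gamma(t)\|\asymp t^p$ meets $V$ for arbitrarily small $t>0$. By (2.15), its last coordinate vanishes to order $p(1+D^{1-n})$. This order is an integer, so $D^{n-1}$ divides $p$.

Next let a $C^2$ hypersurface be given by $g=0$, with $g(0)=0$ and $\nabla g(0)\ne0$. The exponents $1,1+e_2,\dots,1+e_n$ are distinct and less than $2$. Thus on $V$ we have $|\nabla g(0)^Tx|\asymp s^e$ for some $e<2$, while the rest of $g(x)$ is $O(s^2)$. So the hypersurface misses $V$ near $0$.

(ii) Choose polynomials $\pi_1,\dots,\pi_\sigma$ of degree $D$ whose $\sigma D$ roots are all distinct and lie in $(-1,1)$. Let $g_{ja}=x_1^D\pi_a(x_j/x_1)$. Take as pieces

$$\pm x_j^r\quad(1\le j\le n),\qquad\pm2g_{ja}-x_1^r\quad(2\le j\le n,\ 1\le a\le\sigma).$$

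Choose $\eta>0$ so that the closed intervals of radius $\eta$ about the roots are disjoint and contained in $(-1,1)$. For each tuple $z=(z_2,\dots,z_n)$ of roots, with $\pi_{a_j}(z_j)=0$, let

$$C_z=\{x\mid x_1>0,\ |x_j/x_1-z_j|<\eta\ \text{for } j\ge2\},$$

$$\varphi_z(x)=\begin{cases}\min\{x_1^r,\ 2\max_{j\ge2}|g_{ja_j}(x)|-x_1^r\},&x\in C_z,\\ \max_j|x_j|^r,&x\notin C_z.\end{cases}$$

On the boundary of $C_z$, $\max_j|g_{ja_j}|$ is at least a positive multiple of $x_1^{r-1}$. Near $0$, both formulas therefore give $x_1^r$ on that boundary. So $\varphi_z$ is a continuous selection near $0$.

On the ray through $(1,z)$ we have $\varphi_z=-x_1^r$, so $\kappa(\varphi_z)<0$. But $d^r\varphi_z[\gamma]>0$ unless the direction of $\gamma$ lies in the closure of $C_z$. These $(\sigma D)^{n-1}$ closed cones meet only at $0$, so each requires its own arc. □

**Remark 2.2.** The least multiplicity that suffices in Theorem 2.2 lies between $(r-1)^{n-1}$ and $p(n,r)$. These numbers agree when $r=2$, when $n=2$, and when $n=r=3$. In general their ratio is less than $2^{n-1}$. For a continuous objective, quadratic growth can be checked on two-dimensional planes, since each parabola lies in one. By Theorem 2.5(i), cubic growth cannot be checked even on hyperplanes.

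**Example 2.1.** In $R^2$, let $x^*=0$ and

$$f_1=x_1^2+x_2^2,\qquad f_2=f_1-2(x_2-x_1^2),\qquad f_3=f_1-2(3x_1^2-x_2).$$

Let $\varphi=\min\{f_1,\max\{f_2,f_3\}\}$, with the selectors (1.4). For every $h\ne0$ and small $t>0$ we have $I(th)=\{1\}$. Also $\nabla f_1(0)=0$, and $\nabla^2f_1(0)$ is positive definite. So the hypotheses of [19, Theorem 2.3] hold with $\mu_1=1$. However,

$$\varphi(t,2t^2)=-t^2+4t^4,$$

and $0$ is not a local minimizer.

Theorem 2.4 detects this. For $h=(1,0)$ we have $L_1=2$, $L_2=6-2w_2$ and $L_3=2w_2-10$. The choice $w_2=4$ gives $S(w)=\{2,3\}$. Its only multiplier is $\mu_2=\mu_3=\frac12$, and the corresponding value in (2.12) is $-2$.

**Example 2.2.** The term $(k-1)J$ in (2.2) cannot be reduced. In $R^2$, take $x^*=0$, $k\ge2$, $\beta>0$ and $f_i=(i-1)\beta x_1^r$. Consider the disjoint discs with centers and radii

$$z_\nu=(2^{-\nu},e^{-2^\nu}),\qquad\rho_\nu=\tfrac12e^{-2^\nu},\qquad\nu\ge1.$$

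Put $\theta(x)=1+(k-1)\|x-z_\nu\|/\rho_\nu$ on the $\nu$th disc, and $\theta(x)=k$ elsewhere. The selectors $q_i(x)=-\|x\|\,|\theta(x)-i|$ are continuous.

Away from $0$, only consecutive pieces meet, so $J=\beta$. The centers $z_\nu$ show that $d^r\varphi(0,h)=0$ for $h=(1,0)$. On the discs, $x_2$ is positive and tends to zero faster than every power of $x_1$. Hence every arc with direction $h$ avoids the discs near $0$, and $d^r\varphi[\gamma]=(k-1)J$.

## 3. Arc Conditions for Constrained Variable Programming

Let $X$ be the feasible set of (VPII), let $x^*\in X$, and let $\varphi$ be continuous near $x^*$. As in [19], we use the function

$$\psi(x)=\max\{\varphi(x)-\varphi(x^*),c_1(x),\dots,c_m(x)\}.\tag{3.1}$$

It is a continuous selection of $k+m$ functions of class $C^r$, and $\psi(x^*)=0$. By (1.4), Section 2 applies to it.

We call $x^*$ a strict local minimizer of order $r$ for (VPII) if $\Delta$ has a positive lower bound at the feasible points $x\ne x^*$ near $x^*$. The constraints satisfy an *error bound* if, for some $C>0$ and all $x$ near $x^*$,

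$$\operatorname{dist}(x,X)\le C\max\{0,c_1(x),\dots,c_m(x)\}.\tag{3.2}$$

**Theorem 3.1.** *Let $x^*$ be feasible and let $\varphi$ be continuous near $x^*$. There is a family of at most $2(4(k+m)r+1)^{n-1}$ admissible arcs, depending only on the Taylor polynomials of degree $r$ of $f_i-\varphi(x^*)$ and $c_j$ at $x^*$, with the following properties.*

*(i) If $x^*$ is a local minimizer of (VPII), then $d^r\psi[\gamma]\ge0$ for every arc of the family.*

*(ii) All these inequalities are strict if and only if, for some $\epsilon>0$, $x^*$ is a local minimizer of*

$$\min\ \varphi(x)-\epsilon\|x-x^*\|^r\quad\text{s.t.}\quad c_j(x)\le\epsilon\|x-x^*\|^r,\quad j=1,\dots,m.\tag{3.3}$$

*In that case $x^*$ is a strict local minimizer of order $r$ for (VPII).*

*(iii) If (3.2) holds and $x^*$ is a strict local minimizer of order $r$ for (VPII), then all these inequalities are strict.*

*Proof.* Take the arcs that Theorem 2.3 provides for $\psi$. The inequalities are all strict exactly when $\kappa(\psi)>0$.

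(i) Near a local minimizer, each point is either infeasible or satisfies $\varphi(x)\ge\varphi(x^*)$. So $\psi\ge0$ there.

(ii) The same observation, applied to (3.3), gives $\psi(x)\ge\epsilon\|x-x^*\|^r$ near $x^*$. Conversely, suppose that $\psi(x)\ge2\epsilon\|x-x^*\|^r$ near $x^*$. At a nearby feasible point $x\ne x^*$ of (3.3), the maximum in (3.1) must be attained by its first term. Hence

$$\varphi(x)-\varphi(x^*)\ge2\epsilon\|x-x^*\|^r,$$

which proves both remaining assertions of (ii).

(iii) Suppose that $\kappa(\psi)\le0$. Choose $x_\nu\to x^*$, $x_\nu\ne x^*$, with $\psi(x_\nu)\le o(\|x_\nu-x^*\|^r)$. By (3.2), there are $y_\nu\in X$ with $\|y_\nu-x_\nu\|=o(\|x_\nu-x^*\|^r)$. Then $y_\nu\ne x^*$ for large $\nu$, and Lipschitz continuity gives $\limsup\Delta(y_\nu)\le0$. This contradicts the hypothesis. □

For $r=2$, let $h$ be a unit vector with $d\psi(x^*,h)=0$, and put

$$C(h)=\{j\mid c_j(x^*)=0,\ \nabla c_j(x^*)^Th=0\}.$$

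Define $\mathcal S(h)$ as in Section 2 if $d\varphi(x^*,h)=0$. Put $\mathcal S(h)=\{\emptyset\}$ if $d\varphi(x^*,h)<0$. Let $\hat\Lambda(S,h)$ be the set of nonnegative vectors $(\mu,\lambda)$ satisfying

$$\sum_{i\in S}\mu_i+\sum_{j\in C(h)}\lambda_j=1,\qquad\sum_{i\in S}\mu_i\nabla f_i(x^*)+\sum_{j\in C(h)}\lambda_j\nabla c_j(x^*)=0.$$

**Theorem 3.2.** *Let $r=2$, let $x^*$ be feasible, and let $\varphi$ be continuous near $x^*$. If $x^*$ is a local minimizer of (VPII), then $d\psi(x^*,\cdot)\ge0$. Moreover, for every unit $h$ with $d\psi(x^*,h)=0$ and every $S\in\mathcal S(h)$, some $(\mu,\lambda)\in\hat\Lambda(S,h)$ satisfies*

$$h^T\Big(\sum_{i\in S}\mu_i\nabla^2f_i(x^*)+\sum_{j\in C(h)}\lambda_j\nabla^2c_j(x^*)\Big)h\ge0.\tag{3.4}$$

*The same conditions, with strict inequality in (3.4), hold if and only if $x^*$ is a local minimizer of (3.3) for some $\epsilon>0$. Under (3.2), they hold if and only if $x^*$ is a strict local minimizer of order two for (VPII).*

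*Proof.* Fix a unit $h$ with $d\psi(x^*,h)=0$. A term of (3.1) that is negative at $x^*$, or has negative derivative in the direction $h$, does not contribute to $\psi''(h,w)$. By (2.14),

$$\psi''(h,w)=\min_{S\in\mathcal S(h)}\max\Big\{\max_{i\in S}L_i(w),\ \max_{j\in C(h)}\big(\nabla c_j(x^*)^Tw+h^T\nabla^2c_j(x^*)h\big)\Big\}.$$

By (2.7) and linear programming duality, $2d^2\psi(x^*,h)$ is the minimum over $S\in\mathcal S(h)$ of the maximum of the left side of (3.4) over $\hat\Lambda(S,h)$. Directions with $d\psi(x^*,h)>0$ have $d^2\psi(x^*,h)=+\infty$.

At a local minimizer, $\psi\ge0$ near $x^*$, which gives the necessary conditions. By (1.6), the strict conditions are equivalent to $\kappa(\psi)>0$. Theorem 3.1 completes the proof. □

**Example 3.1.** Add to Example 2.1 the constraint $c_1(x)=x_2-\tau x_1^2\le0$, where $\tau\in R$. The error bound holds. The unit vectors with $d\psi(0,h)=0$ are those with $h_2\le0$.

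Every set $S$ containing the index $1$ satisfies (3.4) strictly, with $\mu_1=1$. The only other set that occurs is $S=\{2,3\}$, for $h=(\pm1,0)$. In the coordinates $(\mu_2,\mu_3,\lambda_1)$, its multiplier set has the vertices

$$\big(\tfrac12,\tfrac12,0\big)\quad\text{and}\quad\big(\tfrac13,0,\tfrac23\big).$$

At these vertices the left side of (3.4) equals $-2$ and $(6-4\tau)/3$. Therefore $0$ is a strict local minimizer of order two exactly when $\tau<3/2$, and it is not a local minimizer when $\tau>3/2$. Along each ray, by contrast, the objective equals $\|x\|^2$ near $0$ for every $\tau$.
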